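# Linear convergence of the iterative positive thresholding algorithm with stepsizes beyond the operator norm bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative positive thresholding algorithm (IPTA) solves the nonnegative $\ell_1$ regularization problem. For weights bounded away from zero, it is known to converge linearly when the operator $K$ is bounded on $\ell^2$ and the stepsizes stay in a compact subset of $(0,2/\|K\|^2)$. We show that $\|K\|^2$ can be replaced by an *activation constant* $L\le\|K\|^2$, which involves only groups of columns that exceed their thresholds together. If $L$ is finite and the stepsizes stay in a compact subset of $(0,2/L)$, then the objective values converge Q-linearly from the first iteration, and the iterates converge Q-linearly after finitely many iterations. No injectivity or sparsity pattern is assumed, and $K$ need only be bounded on the weighted $\ell^1$ space. For every such operator, the new bound is optimal for constant stepsizes on balls of data, up to absolute factors in the stepsize and in the radius. For bounded weights, every ball of data admits a positive stepsize if and only if the largest squared norm of $m$ columns of $K$ is $o(m)$. Finally, for an $M\times N$ restricted isometry and weights that are not too small relative to the data, the stepsize $1$ gives an absolute linear rate, whereas the classical rule only permits stepsizes below $4M/N$.

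**KEYWORDS**
Nonnegative sparse optimization; Iterative positive thresholding algorithm; Linear convergence rate; Stepsize; Unbounded operators

## 1. Introduction

Regularization by the $\ell_1$ norm [20] is a standard way to recover a sparse vector from few linear measurements, and in many applications the unknown vector is also nonnegative [14]. Let $\mathcal H$ be a real Hilbert space and $N\in\mathbb N\cup\{+\infty\}$. Let $\mathcal I_N$ be $\{1,\dots,N\}$, or $\mathbb N$ when $N=+\infty$. We consider the problem

$$
\min_{u\ge0}\ F(u):=\frac12\|Ku-h\|^2+\sum_{k\in\mathcal I_N}\omega_ku_k, \tag{1}
$$

where $h\in\mathcal H$, the operator $Ku=\sum_ku_ka_k$ has columns $a_k\in\mathcal H$, and

$$
\omega_k\ge\underline\omega>0\quad\text{for each }k\in\mathcal I_N. \tag{2}
$$

The iterative soft thresholding algorithm (ISTA) of [13] treats the problem without sign constraints, and Bredies and Lorenz [10] proved its linear convergence under injectivity or sparsity pattern conditions. For problem (1), Zhang, Hu, Yu and Wang [22] studied the iterative positive thresholding algorithm (IPTA)

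$$
u^{n+1}:=\big(u^n-s_nK^*(Ku^n-h)-s_n\omega\big)_+ . \tag{3}
$$

Their main theorem [22, Theorem 3.6] assumes that $K$ is bounded on $\ell^2$, that

$$
0<\underline s\le s_n\le\bar s<2/\|K\|^2, \tag{4}
$$

and that a positive orthogonal sparsity pattern (POSP) holds at the limit $\bar u$. It provides $\lambda\in(0,1)$ and $n_0\in\mathbb N$ such that

$$
\|u^{n+1}-\bar u\|\le\lambda\|u^n-\bar u\|\quad\text{for each }n\ge n_0. \tag{5}
$$

Conditions such as the POSP are now known to be unnecessary for thresholding methods. In finite dimensions, R-linear convergence follows from error bounds [9,18], and Bello-Cruz, Li and Nghia [5] obtained Q-linear convergence of the iterates. Garrigos, Rosasco and Villa [16] proved R-linear convergence of the ISTA in $\ell^2$ for every bounded $K$. Chaudhry, Monod and Yano [12] recently localized the error bound constants to sets that contain the trajectory. We therefore do not claim the removal of the POSP as a contribution in itself.

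Our concern is the restriction (4). It excludes unbounded operators, and it is severe for redundant dictionaries, since $N$ unit columns in $\mathbb R^M$ always have $\|K\|^2\ge N/M$. Several ways around it have been explored.

- Agarwal, Negahban and Wainwright [2] use restricted smoothness together with restricted strong convexity. They obtain geometric convergence up to a statistical tolerance.
- Xiao and Zhang [21] combine a line search with continuation. They keep the iterates sparse under upper and lower restricted eigenvalue conditions.
- The Oracle-ISTA of Ablin et al. [1] tries a step adapted to the current support. It returns to $1/\|K\|^2$ when the support would grow.
- Safe screening [15] discards columns that are inactive throughout a region of the dual space.
- The silver schedule of Bok and Altschuler [8] contains long steps, but its scale is still $1/\|K\|^2$.

In the present paper, we identify the quantity that governs the stepsize of the unmodified iteration (3). Instead of boundedness on $\ell^2$, we assume throughout only that

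$$
\|a_k\|\le\beta\omega_k\quad\text{for some }\beta>0\text{ and each }k\in\mathcal I_N. \tag{6}
$$

This says that $K$ is bounded on the space where the penalty is finite. Let $K_U$ consist of the columns indexed by $U$, and put

$$
T(y):=\{k:\langle a_k,y\rangle>\omega_k\},\qquad
L_\rho:=\sup_{\|y\|,\|y'\|\le\rho}\|K_{T(y)\cup T(y')}\|^2 . \tag{7}
$$

Then $L_\rho\le\|K\|^2$, and $L_\rho$ can be finite when $\|K\|$ is not. Our main theorem (Theorem 3.7) shows that the IPTA converges to a solution and satisfies (5) whenever

$$
2F(u^0)\le\rho^2\qquad\text{and}\qquad 0<\underline s\le s_n\le\bar s<2/L_\rho .
$$

It contains [22, Theorem 3.6], and it needs neither the POSP nor any lower restricted eigenvalue condition. It also allows the steps to grow as the objective decreases. The key is a descent inequality (Lemma 3.2) that holds although the usual quadratic upper bound on $F$ may fail along the iterates.

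We also prove a converse for every operator (Theorem 3.9). From $u^0=0$, all constant stepsizes below $2/L_\rho$ work for all $\|h\|\le\rho$, while each constant stepsize above $32/L_{\rho/2}$ fails for some such $h$. To the best of our knowledge, neither the stepsize bound nor its converse has appeared before. The gain over (4) depends on the size of the weights relative to the data: it disappears as $\rho\to\infty$, and the converse shows that for constant stepsizes this cannot be avoided.

Section 2 collects notation and preliminary facts. Section 3 treats the global convergence, the linear convergence and the optimality of the stepsize rule. Section 4 applies the results to compressive sensing.

## 2. Notation and preliminary results

The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or of $\ell^2$, and distances between sequences are measured in $\ell^2$. We set

$$
X:=\Big\{u:\ \|u\|_\omega:=\sum_k\omega_k|u_k|<\infty\Big\},\qquad X_+:=\{u\in X:u\ge0\}.
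$$

By (2) and (6), $\|u\|\le\|u\|_\omega/\underline\omega$ and $\|Ku\|\le\beta\|u\|_\omega$. Problem (1) is posed on $X_+$, and $S$ denotes its solution set. For $U\subseteq\mathcal I_N$, let $E_U$ be the space of elements of $X$ supported in $U$, and let $u_U$ agree with $u$ on $U$ and vanish elsewhere. We write $u_\pm$ for the positive and negative parts of $u$.

Put $K^*y:=(\langle a_k,y\rangle)_k$ and

$$
r(u):=h-Ku,\qquad p(u):=\omega-K^*r(u).
$$

Then (3) reads $u^{n+1}=(u^n-s_np(u^n))_+$. Since $|p_k(u)|/\omega_k$ is bounded in $k$, the series $\langle p(u),d\rangle$ converges absolutely for $d\in X$. If $u,u+d\in X_+$, then

$$
F(u+d)=F(u)+\langle p(u),d\rangle+\tfrac12\|Kd\|^2. \tag{8}
$$

Hence $u\in S$ if and only if $p(u)\ge0$ and $p_k(u)u_k=0$ for all $k$. In particular, solutions are fixed points of (3).

For $U\subseteq\mathcal I_N$, define

$$
\|K_U\|^2:=\sup_{\|y\|\le1}\sum_{k\in U}\langle a_k,y\rangle^2\in[0,+\infty],
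$$

and let $\|K\|:=\|K_{\mathcal I_N}\|$. This is the operator norm for $\ell^2$. Thus $\|Kd\|\le\|K_U\|\|d\|$ for $d\in E_U$ when $\|K_U\|$ is finite, and $\|K_{U\cup V}\|^2\le\|K_U\|^2+\|K_V\|^2$. If $U$ is a nonempty finite subset of $T(y)$, then

$$
|U|\,\underline\omega^2\le\sum_{k\in U}\omega_k^2<\sum_{k\in U}\langle a_k,y\rangle^2\le\|K_U\|^2\|y\|^2. \tag{9}
$$

Consequently, $T(y)$ is finite whenever $\|K_{T(y)}\|<\infty$.

Let $\bar r$ be the projection of $h$ onto the closed convex set $D:=\{y\in\mathcal H:K^*y\le\omega\}$, and put

$$
\bar p:=\omega-K^*\bar r\ge0,\qquad J:=\{k:\bar p_k=0\},\qquad F_*:=\langle h,\bar r\rangle-\tfrac12\|\bar r\|^2 .
$$

Since $0\in D$, we have $\langle h-\bar r,\bar r\rangle\ge0$, and so $F_*\ge\frac12\|\bar r\|^2$. Substituting $\omega=\bar p+K^*\bar r$ into $F$ gives

$$
\Delta(u):=F(u)-F_*=\tfrac12\|r(u)-\bar r\|^2+\langle\bar p,u\rangle\ge0\quad\text{for each }u\in X_+. \tag{10}
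$$

We shall use the following case of Hoffman's error bound [17].

**Lemma 2.1.** *Let $U$ be finite and $b\in\mathcal H$, and suppose that $P:=\{w\in E_U:w\ge0,\ Kw=b\}$ is nonempty. Then there exists $\gamma>0$ such that $\operatorname{dist}(w,P)\le\gamma\|Kw-b\|$ for each $w\in E_U$ with $w\ge0$.*

## 3. Iterative positive thresholding algorithm

For $u\in X_+$, let

$$
\Omega(u):=\{y\in\mathcal H:\ \|y\|^2\le2F(u),\ \ \|y-\bar r\|^2\le2\Delta(u)\}.
$$

The second ball is of the kind used in gap safe screening [15].

**Definition 3.1.** The *activation constant* at $u\in X_+$ is

$$
L(u):=\sup_{y,y'\in\Omega(u)}\|K_{T(y)\cup T(y')}\|^2 .
$$

By (1) and (10), for $u,w\in X_+$,

$$
F(w)\le F(u)\quad\Longrightarrow\quad r(w)\in\Omega(u)\ \text{ and }\ L(w)\le L(u). \tag{11}
$$

Moreover, $L(u)\le L_\rho\le\|K\|^2$ whenever $2F(u)\le\rho^2$.

**Algorithm IPTA.** Choose $\bar s>0$ and $u^0\in X_+$ with $L(u^0)<\infty$. Generate $u^{n+1}$ by (3), using one of the following rules throughout.

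- **(R1)** Fix $\underline s\in(0,\bar s]$ and $\varepsilon\in(0,2)$. Take any $s_n\in[\underline s,\bar s]$ with $s_nL(u^n)\le2-\varepsilon$.
- **(R2)** Take as $s_n$ the first of $\bar s,\bar s/2,\bar s/4,\dots$ for which $F(u^n)-F(u^{n+1})\ge\frac13\langle p(u^n),u^n-u^{n+1}\rangle$.

Under (R1), we put $c:=\varepsilon/(2+\varepsilon)$. Under (R2), we put $c:=1/3$ and $\underline s:=\min\{\bar s,1/(2L(u^0))\}$. We assume from now on that $u^0\notin S$, since otherwise the sequence is constant. Then $\Delta(u^0)>0$.

**Remark 1.** (i) Theorem 3.4 below shows that $F(u^n)$, and hence $L(u^n)$, is nonincreasing. So (R1) covers all stepsizes with $0<\underline s\le s_n\le\bar s<2/L(u^0)$. In particular, it covers (4).

(ii) Rule (R2) is Bertsekas' Armijo rule along the projection arc [6]. It is included because it requires no estimate of $L(u^n)$.

### 3.1. *Global convergence of IPTA*

The next lemma is the main tool of the paper.

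**Lemma 3.2.** *Let $u\in X_+$ satisfy $L:=L(u)<\infty$, and let $s>0$. Put $u^+:=(u-sp(u))_+$, $d:=u^+-u$ and $A:=-\langle p(u),d\rangle$. Then $u^+\in X_+$ and $\|d\|^2\le sA$. If $sL<2$, then*

$$
F(u)-F(u^+)\ge\frac{2-sL}{4-sL}\,A. \tag{12}
$$

***Proof.*** Write $r:=r(u)$ and $p:=p(u)$. The set $T(r)=\{k:p_k<0\}$ is finite by (9) and (11). We have $d_k=\max\{-u_k,-sp_k\}$, so $-u_k\le d_k\le0$ for $k\notin T(r)$. Hence $u^+\in X_+$. For every $k$,

$$
A_k:=-p_kd_k=|p_k||d_k|\ge d_k^2/s,
$$

and $A=\sum_kA_k$. This gives $\|d\|^2\le sA$.

Suppose that $sL<2$, and let $z:=Kd$. If $z=0$, then (12) follows from (8). Otherwise $A>0$, and we set

$$
t:=\min\{1,\,2A/\|z\|^2\}\in(0,1].
$$

By (8), $F(u+td)\le F(u)$. So $r':=r-tz$ belongs to $\Omega(u)$ by (11), and $U:=T(r)\cup T(r')$ satisfies $\|K_U\|^2\le L$. We estimate $t\|z\|^2=\sum_kt\langle a_k,z\rangle d_k$ separately outside and inside $U$.

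Let $k\notin U$. Then $d_k\le0$ and $p_k+t\langle a_k,z\rangle=\omega_k-\langle a_k,r'\rangle\ge0$. Multiplying these two inequalities gives

$$
t\langle a_k,z\rangle d_k\le A_k .
$$

For the other indices, put $A_U:=\sum_{k\in U}A_k$. Since $\|d_U\|^2\le sA_U$ and $t\le1$,

$$
t\langle z,Kd_U\rangle\le t\|z\|\sqrt{sLA_U}\le A_U+\frac{sL}{4}\,t\|z\|^2 .
$$

Adding these estimates yields $t\|z\|^2\le A+\frac{sL}4t\|z\|^2$. Therefore

$$
t\|z\|^2\le\frac{4A}{4-sL}<2A .
$$

By the definition of $t$, this forces $t=1$. Now (8) gives $F(u)-F(u^+)=A-\frac12\|z\|^2\ge A-\frac{2A}{4-sL}$, which is (12). □

**Remark 2.** Lemma 3.2 does not bound the curvature of $F$ along $d$. For example, let $K$ consist of $N<\infty$ copies of a unit vector, and let $\omega_k=1$, $h=0$ and $u_k=1/(4N)$. Then $2F(u)<1$, so $L(u)=0$ and (12) holds for every $s>0$. However, $\|Kd\|^2=N\|d\|^2$. The usual test $s\|Kd\|^2\le\|d\|^2$ of [4] would therefore force $s\le1/N$.

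Since $K$ may be unbounded on $\ell^2$, the existence of solutions also needs a proof.

**Lemma 3.3.** *Suppose that $L(u^0)<\infty$ and $\Delta(u^0)>0$. Then the following assertions hold.*

(i) *$J$ is finite, and there exists $\eta>0$ such that $\bar p_k\ge\eta\omega_k$ for each $k\notin J$.*

(ii) *$S=\{u\in E_J:u\ge0,\ Ku=h-\bar r\}\neq\emptyset$, and $\min F=F_*$.*

(iii) *$\|K_J\|^2\le L(u)$ whenever $\Delta(u)>0$. Equality holds if, in addition, $2\Delta(u)\le\eta^2/\beta^2$.*

***Proof.*** Let $\Delta(u)>0$. Since $\|\bar r\|^2\le2F_*<2F(u)$, there exists $t>1$ with $t\bar r\in\Omega(u)$. As $J\subseteq T(t\bar r)$, the inequality in (iii) follows.

Now take $u=u^0$. Then $T(t\bar r)$ is finite by (9), and $\bar p_k\ge(1-1/t)\omega_k$ outside this set. The finitely many indices in $T(t\bar r)\setminus J$ have $\bar p_k>0$. This proves (i).

By (i) and (6),

$$
\omega_k-\langle a_k,y\rangle\ge(\eta-\beta\|y-\bar r\|)\,\omega_k\quad\text{for each }k\notin J\text{ and }y\in\mathcal H. \tag{13}
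$$

Hence $T(y)\subseteq J$ when $\|y-\bar r\|\le\eta/\beta$, which completes (iii).

It also follows that, near $\bar r$, the set $D$ is described by the finitely many inequalities indexed by $J$. All of them are active at $\bar r$. By Farkas' lemma, the normal vector $h-\bar r$ equals $Kw$ for some $w\in E_J$ with $w\ge0$. Assertion (ii) now follows from (10). □

For a sequence generated by Algorithm IPTA, we write

$$
\Delta_n:=\Delta(u^n),\qquad d^n:=u^{n+1}-u^n,\qquad A_n:=-\langle p(u^n),d^n\rangle .
$$

**Theorem 3.4.** *Algorithm IPTA is well defined under either rule, and $s_n\in[\underline s,\bar s]$. For each $n\ge0$,*

$$
\Delta_n-\Delta_{n+1}\ge cA_n\ge c\,\|d^n\|^2/s_n \tag{14}
$$

*and*

$$
F(u^n)-\min F\le\frac{\operatorname{dist}(u^0,S)^2+2\bar s\Delta_0/c}{2(s_0+\dots+s_n)}. \tag{15}
$$

***Proof.*** Suppose inductively that $u^n\in X_+$ and $F(u^n)\le F(u^0)$. Then $L(u^n)\le L(u^0)<\infty$, and Lemma 3.2 applies. Under (R1), it gives (14) directly. Under (R2), it shows that every trial step with $sL(u^n)\le1$ is accepted. Thus $s_n=\bar s$ or $2s_nL(u^n)>1$, and (14) holds again. This completes the induction.

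Let $w\in S$. The projection onto $[0,\infty)$ in (3) gives

$$
s_np_k(u^n)(u_k^{n+1}-w_k)\le d_k^n(w_k-u_k^{n+1})\quad\text{for each }k.
$$

By (8) and Lemma 3.3(ii),

$$
\Delta_n\le\langle p(u^n),u^n-w\rangle=A_n+\langle p(u^n),u^{n+1}-w\rangle .
$$

Combining the two, we obtain

$$
s_n\Delta_n\le s_nA_n+\langle d^n,w-u^n\rangle-\|d^n\|^2. \tag{16}
$$

It follows that $2s_n\Delta_n\le2\bar sA_n+\|u^n-w\|^2-\|u^{n+1}-w\|^2$. We sum this inequality and use (14), which shows that $\Delta_n$ is nonincreasing and that $\sum_nA_n\le\Delta_0/c$. This proves (15). □

In particular, let $u^0=0$ and $s_n\equiv1/L$, where $L>0$ and $L\ge L(0)$. Then (15) gives

$$
F(u^n)-\min F\le\frac{L\operatorname{dist}(0,S)^2+3\|h\|^2}{2(n+1)} .
$$

In the classical estimate [4], the factor in front of the squared distance is $\|K\|^2$.

### 3.2. *Linear convergence of IPTA*

We first give a sufficient condition for $L_\rho<\infty$ in terms of the sparse norms

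$$
\Lambda_m:=\sup_{|U|\le m}\|K_U\|^2 .
$$

The counting argument is familiar from sparsity bounds for the Lasso [7,21].

**Lemma 3.5.** *If $\Lambda_m\rho^2\le m\underline\omega^2$, then $|T(y)|<m$ for each $\|y\|\le\rho$, and $L_\rho\le\Lambda_{2m}\le2\Lambda_m$.*

***Proof.*** A subset of $T(y)$ with $m$ elements would contradict (9). The bound on $L_\rho$ then follows from (7). □

**Example 3.6.** Let $N=+\infty$ and $\omega_k=1$. Choose unit vectors $a_k$ with

$$
\langle a_j,a_k\rangle=(1+|j-k|)^{-1/2}.
$$

They exist because this kernel is a mixture of the positive definite kernels $e^{-x|j-k|}$, $x>0$. Testing with $a_1+\dots+a_m$ gives $\Lambda_m\ge\sqrt m$. So $\|K\|=+\infty$, and no stepsize satisfies (4).

On the other hand, each row sum of a principal $m\times m$ Gram submatrix is at most $2\sum_{i\le m}i^{-1/2}\le4\sqrt m$. Hence $\Lambda_m\le4\sqrt m$. For $\rho\ge1$, Lemma 3.5 with $m=\lceil16\rho^4\rceil$ gives $L_\rho\le24\rho^2$. Thus, from $u^0=0$, rule (R1) admits every constant stepsize below $1/(12\max\{1,\|h\|^2\})$.

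We now state the main theorem.

**Theorem 3.7.** *Assume* (2) *and* (6). *Let $u^0\in X_+\setminus S$ satisfy $L(u^0)<\infty$, and let $\{u^n\}$ be generated by Algorithm IPTA. Then $\{u^n\}$ converges to a solution $\bar u$ of problem* (1), *and the following assertions hold.*

(i) *There exists $q\in(0,1)$ such that*

$$
F(u^{n+1})-F(\bar u)\le q\,\big(F(u^n)-F(\bar u)\big)\quad\text{for each }n\ge0 .
$$

(ii) *$\|u^n-\bar u\|=O(q^{n/2})$, and there exists $n_0$ such that $u^n$ is supported in the finite set $J$ for each $n\ge n_0$.*

(iii) *Under* (R1), *there exists $\lambda\in(0,1)$ such that*

$$
\|u^{n+1}-\bar u\|\le\lambda\|u^n-\bar u\|\quad\text{for each }n\ge n_0 .
$$

*If $\kappa$ satisfies* (17) *below, one can take*

$$
q=1-\frac{c}{2+\kappa/\underline s},\qquad \lambda=\Big(1+\frac{\underline s\,\varepsilon}{2\kappa}\Big)^{-1/2}.
$$

The proof combines Lemma 3.2 with a growth estimate. Estimates of this type are known for bounded $K$ [9,16], and the following lemma extends them to (6).

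**Lemma 3.8.** *Under the assumptions of Theorem 3.7, there exists $\kappa>0$ such that*

$$
\operatorname{dist}(u,S)^2\le\kappa\,\Delta(u)\quad\text{whenever }u\in X_+\text{ and }F(u)\le F(u^0). \tag{17}
$$

***Proof.*** Let $x:=u-u_J$. By (10) and Lemma 3.3(i),

$$
\|x\|_\omega\le\Delta(u)/\eta,\qquad\|r(u)-\bar r\|\le\sqrt{2\Delta(u)}. \tag{18}
$$

Apply Lemma 2.1 to $u_J$, with the description of $S$ in Lemma 3.3(ii). We obtain

$$
\operatorname{dist}(u,S)\le\|x\|+\gamma\big(\|r(u)-\bar r\|+\|Kx\|\big)
\le\gamma\sqrt{2\Delta(u)}+\Big(\frac1{\underline\omega}+\gamma\beta\Big)\frac{\Delta(u)}\eta .
$$

Since $\Delta(u)\le\Delta(u^0)$, this implies (17). □

***Proof of Theorem 3.7.*** In (16), take $w$ to be the point of $S$ nearest to $u^n$. Using $\|d^n\|^2\le s_nA_n$ and (17), we get

$$
\Delta_n\le A_n+\sqrt{\kappa A_n\Delta_n/s_n}\le A_n+\frac{\Delta_n}2+\frac{\kappa A_n}{2\underline s}.
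$$

Thus $\Delta_n\le(2+\kappa/\underline s)A_n$, and (14) gives $\Delta_{n+1}\le q\Delta_n$.

Again by (14), $\|d^n\|^2\le\bar s\Delta_0q^n/c$. So $\{u^n\}$ converges in $\ell^2$ to some $\bar u$, with $\|u^n-\bar u\|=O(q^{n/2})$. The set $S$ is closed, so $\bar u\in S$ by (17). This proves (i) and the first part of (ii).

For $k\notin J$, inequalities (13) and (18) give

$$
p_k(u^n)\ge\big(\eta-\beta\sqrt{2\Delta_n}\big)\omega_k,\qquad u_k^n\le\frac{\Delta_n}{\eta\underline\omega}.
$$

Since $\Delta_n\to0$, it follows that for all large $n$ we have $u_k^n\le\underline s\,p_k(u^n)$ for every $k\notin J$. Then $u^{n+1}\in E_J$, which completes (ii).

Finally, assume (R1), and let $n\ge n_0$ and $w\in S$. Define $Ge:=(K^*Ke)_J$ for $e\in E_J$. Since $\bar p_J=0$ and $u^n,u^{n+1},w\in E_J$, we have

$$
u^{n+1}=\big(w+(I-s_nG)(u^n-w)\big)_+,\qquad\|K(u^n-w)\|^2=2\Delta_n .
$$

If $\Delta_n>0$, then $s_n\|K_J\|^2\le2-\varepsilon$ by Lemma 3.3(iii). The positive part is nonexpansive and $\|Ge\|\le\|K_J\|\|Ke\|$, so

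$$
\begin{aligned}
\|u^{n+1}-w\|^2&\le\|u^n-w\|^2-s_n\big(2-s_n\|K_J\|^2\big)\|K(u^n-w)\|^2\\
&\le\|u^n-w\|^2-2\underline s\,\varepsilon\Delta_n .
\end{aligned} \tag{19}
$$

If $\Delta_n=0$, then $u^{n+1}=u^n$, and (19) holds as well.

We finish with a standard Fejér argument (cf. [5]). By (19), $\|\bar u-w\|\le\|u^n-w\|$ for each $w\in S$. Hence $\|u^n-\bar u\|\le2\operatorname{dist}(u^n,S)$, and (17) gives $\Delta_n\ge\|u^n-\bar u\|^2/(4\kappa)$. Taking $w=\bar u$ in (19), we conclude that

$$
\|u^{n+1}-\bar u\|^2\le\Big(1-\frac{\underline s\,\varepsilon}{2\kappa}\Big)\|u^n-\bar u\|^2\le\lambda^2\|u^n-\bar u\|^2 .
$$

This proves (iii). □

By Lemma 3.3(iii), $L(u^n)=\|K_J\|^2$ for all large $n$, unless the algorithm terminates. So, for $\bar s$ large enough, rule (R1) eventually allows stepsizes up to $(2-\varepsilon)/\|K_J\|^2$.

### 3.3. *Optimality of the stepsize rule*

We say that iteration (3) with a constant stepsize *fails* if some iterate leaves $X_+$, or if

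$$
\inf_n\|K(u^{n+1}-u^n)\|>0 .
$$

In the second case $F(u^n)$ does not converge to $\inf F$, because

$$
F(u)+F(w)-2F\big(\tfrac{u+w}2\big)=\tfrac14\|K(u-w)\|^2 .
$$

If $K$ is bounded on $\ell^2$, the first case is excluded by Lemma 3.2, so failure implies that $\{u^n\}$ does not converge in norm.

**Theorem 3.9.** *Let $K$ and $\omega$ satisfy* (2) *and* (6). *Let $\rho>0$ and $\theta\in(0,1)$, and consider iteration* (3) *with $s_n\equiv s>0$.*

(i) *If $sL_{(1-\theta)\rho}>8/\theta^2$, then it fails from $u^0=0$ for some $h$ with $\|h\|\le\rho$.*

(ii) *If $sL_{\theta\rho/4}>2/(1-\theta)$, then it fails for some $h\in\mathcal H$ and $u^0\in X_+$ with $2F(u^0)\le\rho^2$.*

Theorem 3.7 gives linear convergence whenever $2F(u^0)\le\rho^2$ and $sL_\rho<2$. Part (i) says that the radius in this condition is sharp, at the price of a factor in the stepsize. Part (ii) says that the constant $2$ is sharp, at the price of a factor in the radius.

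The proof uses the symmetric function

$$
W(u,w):=\frac1{2s}\|u-w\|^2+\langle r(u),r(w)\rangle+\langle\omega,u+w\rangle,\qquad u,w\in X_+ .
$$

It is a two-step energy of the kind used for symmetric networks with parallel updates [19].

**Lemma 3.10.** *If $W(u^0,w)<0$ for some $w\in X_+$, then iteration* (3) *with $s_n\equiv s$ fails from $u^0$.*

***Proof.*** Suppose that all iterates lie in $X_+$. As a function of $w$, the quantity $W(u,w)$ equals $\frac1{2s}\|w-u\|^2+\langle p(u),w\rangle$ up to a constant. Minimizing coordinatewise, we see that $u^{n+1}$ minimizes $W(u^n,\cdot)$ on $X_+$. By symmetry,

$$
W(u^{n+1},u^{n+2})\le W(u^{n+1},u^n)=W(u^n,u^{n+1}).
$$

Therefore, for each $n$,

$$
-\tfrac14\|K(u^{n+1}-u^n)\|^2\le\langle r(u^n),r(u^{n+1})\rangle\le W(u^n,u^{n+1})\le W(u^0,w)<0 .
$$

So the iteration fails. □

***Proof of Theorem 3.9.*** (i) By (7) and the subadditivity of $\|K_U\|^2$, there exist $y$ with $\|y\|\le(1-\theta)\rho$ and a finite set $U\subseteq T(y)$ such that $\|K_U\|^2>4/(s\theta^2)$. After changing a sign if necessary, we find a unit vector $e\in\mathcal H$ with

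$$
\sum_{k\in U}\big(\langle a_k,e\rangle_+\big)^2>\frac2{s\theta^2}.
$$

Put $h:=y+\theta\rho e$ and $b:=\big((K^*h-\omega)_+\big)_U$. Then $\|h\|\le\rho$, and $b_k\ge\theta\rho\langle a_k,e\rangle_+$ for $k\in U$. Hence $\|b\|^2>2\rho^2/s$, and

$$
W(0,sb)=\|h\|^2-\frac s2\|b\|^2<0 .
$$

Lemma 3.10 now applies.

(ii) Choose $y,y'$ of norm at most $\theta\rho/4$ and a finite set $U\subseteq T(y)\cup T(y')$ such that $\ell:=\|K_U\|^2$ satisfies $2/(s\ell)<1-\theta$. As in (9),

$$
\sum_{k\in U}\omega_k^2\le\ell\big(\|y\|^2+\|y'\|^2\big)\le\ell\,\theta^2\rho^2/8 .
$$

Take $d\in E_U$ with $\|Kd\|^2=\ell\|d\|^2=2\rho^2$. By the Cauchy–Schwarz inequality, $\|d\|_\omega\le\theta\rho^2/2$. Replacing $d$ by $-d$ if necessary, we may assume that $2\langle\omega,d_-\rangle\le\|d\|_\omega$.

Set $u^0:=d_-$, $w:=d_+$ and $h:=\frac12K(d_++d_-)$. Then $r(u^0)=\frac12Kd=-r(w)$. Consequently,

$$
2F(u^0)\le\frac{\rho^2}2+\frac{\theta\rho^2}2\le\rho^2,\qquad
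W(u^0,w)\le\frac{\rho^2}{s\ell}-\frac{\rho^2}2+\frac{\theta\rho^2}2<0 .
$$

Lemma 3.10 completes the proof. □

For bounded weights, we obtain an exact description of the admissible operators.

**Corollary 3.11.** *Assume* (2), (6) *and $\bar\omega:=\sup_k\omega_k<\infty$. The following assertions are equivalent.*

(a) *$\Lambda_m=o(m)$ as $m\to\infty$.*

(b) *$L_\rho<\infty$ for each $\rho>0$.*

(c) *For each $\rho>0$ there exists $s>0$ such that, for every $\|h\|\le\rho$, iteration* (3) *with $u^0=0$ and $s_n\equiv s$ stays in $X_+$ and satisfies $F(u^n)\to\inf F$.*

*In this case, $s$ can be chosen so that the iterates converge to a solution and satisfy* (5) *for every such $h$.*

***Proof.*** Lemma 3.5 gives (a)⇒(b). Theorem 3.7 gives (b)⇒(c) and the last assertion. If (c) holds, then Theorem 3.9(i) with $\theta=1/2$ gives $L_{\rho/2}\le32/s$, so (b) holds.

Suppose that (a) fails. Then there exists $\alpha>0$ such that $\Lambda_m>2\alpha^2m$ for infinitely many $m$. For each such $m$, choose $U$ with $|U|\le m$ and a unit vector $e$ such that $\sum_{k\in U}\langle a_k,e\rangle^2>2\alpha^2m$. The indices with $|\langle a_k,e\rangle|>\alpha$ contribute more than $\alpha^2m$ to this sum. They lie in $T(\rho e)\cup T(-\rho e)$ for $\rho:=\bar\omega/\alpha$. Hence $L_\rho>\alpha^2m$ for infinitely many $m$, and (b) fails. □

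**Remark 3.** We have $L_\rho\to\|K\|^2$ as $\rho\to\infty$. Indeed, given finitely many nonzero columns, choose a unit vector $e$ orthogonal to none of them. Their indices lie in $T(\rho e)\cup T(-\rho e)$ for large $\rho$. Thus the classical bound (4) is the limiting case in which the data are arbitrarily large relative to the weights.

## 4. Application to compressive sensing

Let $K$ be an $M\times N$ matrix with the restricted isometry property

$$
\tfrac12\|w\|^2\le\|Kw\|^2\le\tfrac32\|w\|^2\quad\text{whenever }w\text{ has at most }2m\text{ nonzero entries}. \tag{20}
$$

A matrix with independent Gaussian entries of mean zero and variance $1/M$ satisfies (20) with high probability for $m$ of order $M/\log(eN/M)$ [3]. The upper bound in (20) controls the stepsize. The lower bound is used only to make $\kappa$ explicit.

**Theorem 4.1.** *Assume* (2), (20) *and $m\underline\omega^2\ge6\|h\|^2$. Let $\{u^n\}$ be generated by* (3) *with $u^0=0$ and $s_n\equiv1$. Then it converges to a solution $\bar u$, and for each $n\ge0$,*

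$$
F(u^n)-F(\bar u)\le\frac12\Big(\frac{89}{90}\Big)^n\|h\|^2,\qquad
\|u^n-\bar u\|^2\le8\Big(\frac{89}{90}\Big)^n\|h\|^2 .
$$

***Proof.*** We may assume that $0\notin S$. Put $\rho:=\|h\|$. Lemma 3.5, applied with radius $2\rho$, gives $L(0)\le3/2$. So (R1) holds with $\varepsilon=1/2$ and $c=1/5$. Since $\|\bar r\|\le\rho$, the same lemma shows that $U:=T(2\bar r)$ has fewer than $m$ elements. Note that $J\subseteq U$, and that $\bar p_k\ge\omega_k/2$ for $k\notin U$.

Let $\bar u\in S$, and let $u\in X_+$ satisfy $F(u)\le F(0)$. Write $\Delta:=\Delta(u)\le\rho^2/2$, $e:=u-\bar u$ and $x:=e-e_U=u-u_U$. By (10),

$$
\|Ke\|\le\sqrt{2\Delta},\qquad\|x\|_1\le2\Delta/\underline\omega .
$$

Following [11], split $x$ into blocks $x^1,x^2,\dots$ of $m$ entries each (the last possibly shorter), in decreasing order of magnitude. Then

$$
\xi:=\sum_{j\ge2}\|x^j\|\le\frac{\|x\|_1}{\sqrt m}\le\frac{2\Delta}{\sqrt6\,\rho}\le\sqrt{\Delta/3}.
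$$

By (20),

$$
\|e_U+x^1\|\le\sqrt2\big(\|Ke\|+\sqrt{3/2}\,\xi\big)\le3\sqrt\Delta .
$$

Hence $\|e\|\le3\sqrt\Delta+\xi\le4\sqrt\Delta$, and (17) holds with $\kappa=16$. Theorem 3.7 gives $q=1-1/90$, and both estimates follow. □

The condition on the weights leaves room for nonzero solutions. Suppose that $h=Ku^\dagger$, where $u^\dagger\ge0$ has $j$ nonzero entries and $1\le j<m/12$. Then

$$
\max_k\langle a_k,h\rangle\ge\frac{\|h\|^2}{\|u^\dagger\|_1}\ge\frac{\|h\|}{\sqrt{2j}} .
$$

So every common weight in the interval $\big[\|h\|\sqrt{6/m},\ \|h\|/\sqrt{2j}\big)$ satisfies the hypothesis and gives $\bar u\neq0$.

For comparison, (20) implies $\|K\|^2\ge\frac1M\sum_k\|a_k\|^2\ge N/(2M)$. Thus (4) only permits $s_n<4M/N$. In the setting of Theorem 4.1, suppose that the support of $\bar u$ is $J$. With such stepsizes, the error eventually obeys $u^{n+1}-\bar u=(I-s_nG)(u^n-\bar u)$, where $G$ is as in the proof of Theorem 3.7 and $\|G\|\le3/2$. Therefore

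$$
\|u^{n+1}-\bar u\|\ge\Big(1-\frac{6M}N\Big)\|u^n-\bar u\|\quad\text{for all large }n .
$$

In this setting, the new stepsize improves the exponent of the linear rate by a factor of order $N/M$, with the same cost per iteration.
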